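# DYKSTRA'S ALGORITHM FOR THREE OR MORE CONVEX SETS IS ALWAYS ASYMPTOTICALLY REGULAR IN EUCLIDEAN SPACE, BUT NOT IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dykstra's cyclic algorithm for finitely many closed convex sets that need not intersect, and need not even admit a cycle of projections. In finite dimensions we prove that the algorithm is always asymptotically regular: its steps converge to the gap vectors of the sets. In every infinite-dimensional Hilbert space this can fail as soon as there are three sets, and the displacement over one sweep can even be unbounded. Two statements survive in every Hilbert space: the steps converge in the mean-square Cesàro sense, and the iterates tend to infinity in norm exactly when there is no cycle.

2020 *Mathematics Subject Classification.* 47H09, 65K05, 90C25.

## 1. The problem

Throughout,

$$\boxed{X\text{ is a real Hilbert space}}$$

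and, for some $N\ge2$,

$$\boxed{C_1,\dots,C_N\subseteq X\text{ are nonempty, closed and convex, with nearest point maps }P_1,\dots,P_N.}$$

*Dykstra's algorithm* [11] starts from a point $x_N^0\in X$ and *corrections* $q_1^0=\dots=q_N^0=0$. Its $k$th sweep puts $x_0^k=x_N^{k-1}$ and computes, for $n=1,\dots,N$,

$$\boxed{x_n^k=P_n(x_{n-1}^k+q_n^{k-1}),\qquad u_n^k=x_{n-1}^k-x_n^k,\qquad q_n^k=q_n^{k-1}+u_n^k.}$$

We call the vectors $u_n^k$ the *steps*. The question of this paper is whether, with no further hypothesis on the sets, the algorithm is *asymptotically regular*, that is, whether

$$x_n^{k+1}-x_n^k\to0\quad\text{as }k\to\infty,\qquad\text{for }1\le n\le N.$$

The question has the following background. If the sets intersect, the iterates converge in norm to the point of the intersection nearest to $x_N^0$, by the theorem of Boyle and Dykstra [8]. In practice the algorithm is often run without knowing whether they do; see [10] for a survey of such inconsistent problems.

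Without the corrections, one obtains the method of cyclic projections, and there the answer is known. Bauschke [3] proved that $P_N\cdots P_1$ is always asymptotically regular, which settled a conjecture of Bauschke, Borwein and Lewis [5]. The difficult case is the one in which $P_N\cdots P_1$ has no fixed point, or equivalently the sets admit no *cycle*. Later, Kohlenbach [15] obtained a uniform rate, and Alwadani, Bauschke, Revalski and Wang [1] constructed *gap vectors* $v_1,\dots,v_N$ that are defined even when there is no cycle.

For Dykstra's algorithm, the inconsistent case was settled for two sets by Bauschke and Borwein [4], and a parallel variant was treated by Iusem and De Pierro [14]. For affine subspaces the algorithm coincides with cyclic projections. We know of no published result on the cyclic algorithm for three or more general convex sets without a cycle. The route of [3] is not available, because it rests on the theory of strongly nonexpansive maps [9], and Dykstra's iterates can stall for a long time and then move again [6].

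We prove the following.

- In every Hilbert space, $u_n^k\to v_n$ in the mean-square Cesàro sense, and $\|x_n^k\|\to\infty$ exactly when there is no cycle (Theorem 3.1).
- If $\dim X<\infty$, then $u_n^k\to v_n$, so the algorithm is asymptotically regular (Theorem 3.2).
- If $\dim X=\infty$ and $N\ge3$, then $x_N^{k+1}-x_N^k$ can be unbounded, even when all gap vectors are zero (Theorem 4.2).

Together with [4], this determines exactly the pairs $(X,N)$ for which the zero displacement theorem of [3] holds for Dykstra's algorithm (Corollary 4.3).

Several ingredients come from earlier work. The product space and the shift operator are those of [3]. The interpretation of the algorithm as coordinate descent on a dual function is due to Han [13] and to Gaffke and Mathar [12]; in our setting that function may be unbounded below. The use of compactness of the sphere to control a descent path is in the spirit of Manselli and Pucci [16]. Prescribing a trajectory first and fitting a convex function to it afterwards is a familiar way to build counterexamples; see [7] and the proof of [17, Theorem 24.8].

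We work in the Hilbert space $X^N$ and write $x^k=(x_n^k)_{n=1}^N$, and likewise $u^k$ and $q^k$. Convex-analytic terminology is as in [17].

## 2. Preliminaries

Let $C=C_1\times\dots\times C_N$, with normal cone $N_C$ and support function $\sigma$. Let $\Delta$ be the diagonal of $X^N$, and put

$$\boxed{R(x_1,\dots,x_N)=(x_N,x_1,\dots,x_{N-1}),\qquad M=I-R.}$$

Then $\ker M=\Delta$, $\operatorname{ran}M\subseteq\Delta^\perp$, and $\langle Mx,x\rangle=\frac12\|Mx\|^2$. A *cycle* is a point $c\in C$ with $c=P_C(Rc)$, that is, with $-Mc\in N_C(c)$.

**Fact 2.1** (Alwadani–Bauschke–Revalski–Wang). *There is a point $e\in\operatorname{cl}(C+\Delta)$ such that $v=-Me$ satisfies*

$$\langle v,c-e\rangle\le0\qquad\text{for all }c\in C.$$

*The vector $v$ is the same for all such $e$.*

*Proof.* For existence see [1, (40)–(42)], where $v$ is denoted by $\mathbf y$. Since $v\in\Delta^\perp$, the inequality extends to all $c\in\operatorname{cl}(C+\Delta)$. For two such points $e,e'$ it gives $\langle M(e-e'),e-e'\rangle\le0$, so $Me=Me'$. □

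We call $v=(v_n)_{n=1}^N$ the *gap vector*; for $N\ge3$, cycles have no variational description in general [2]. Three consequences of Fact 2.1 will be used. Any cycle may serve as $e$. If $c\in C$ and $Mc=-v$, then $c-e\in\Delta$, so $c$ is a cycle. Finally,

$$v=0\iff\inf_{\xi\in X}\max_n\operatorname{dist}(\xi,C_n)=0.$$

**Fact 2.2** (Bauschke–Borwein). *If $N=2$, then $x_2^k-x_1^k$ and $x_2^k-x_1^{k+1}$ both converge in norm to the element of least norm of $\operatorname{cl}(C_2-C_1)$. In particular, the algorithm is asymptotically regular.*

*Proof.* See [4]. □

In the rest of this section and in Section 3 we allow any initial corrections with $\sigma(q^0)<\infty$. By the variational description of projections, given $q^k=q^{k-1}+u^k$, the $k$th sweep is characterized by

$$x^k\in C\quad\text{and}\quad q^k\in N_C(x^k).\tag{2.1}$$

Equivalently, $x^k\in\partial\sigma(q^k)$. Summing the steps shows that

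$$z:=x_N^k+\sum_{n=1}^Nq_n^k\tag{2.2}$$

does not depend on $k\ge0$. Define a linear operator $U$ on $X^N$ by $(Uw)_n=\sum_{j>n}w_j$. It is a sum of $N-1$ contractions, so $\|U\|\le N$.

Given a *base point* $c\in X^N$, we put

$$\boxed{y^k=x^k-c,\qquad w^k=u^k+Mc,\qquad F_c(q)=\tfrac12\Big\|z-c_N-\sum_nq_n\Big\|^2+\sigma(q)-\langle q,c\rangle.}$$

We also write $y_N^0=x_N^0-c_N$ and $y_0^k=y_N^{k-1}$.

**Proposition 2.3.** *For every base point $c$, the function $F_c$ is convex, and the following hold for $k\ge1$.*

(i) *$y^k=(y_N^k,\dots,y_N^k)+Uw^k$ and $F_c(q^k)=\frac12\|y_N^k\|^2+\langle q^k,y^k\rangle$.*

(ii) *$Uw^k\in\partial F_c(q^k)$.*

(iii) *$F_c(q^k)\le F_c(q^{k-1})-\frac12\|w^k\|^2-\langle Mc,y^k\rangle$.*

*Proof.* Convexity is clear. We have $w_n^k=y_{n-1}^k-y_n^k$, which gives the first identity in (i). By (2.2), the quadratic term of $F_c$ equals $\frac12\|y_N^k\|^2$ at $q^k$, also for $k=0$. Its gradient there is $-(y_N^k,\dots,y_N^k)$. Since $x^k\in\partial\sigma(q^k)$, the rest of (i) and (ii) follow.

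For (iii), the same inclusion gives

$$\sigma(q^k)-\sigma(q^{k-1})-\langle u^k,c\rangle\le\langle u^k,y^k\rangle=\langle w^k,y^k\rangle-\langle Mc,y^k\rangle.$$

It remains to note that

$$\langle w^k,y^k\rangle=\sum_n\langle y_{n-1}^k-y_n^k,y_n^k\rangle=\tfrac12\|y_N^{k-1}\|^2-\tfrac12\|y_N^k\|^2-\tfrac12\|w^k\|^2.\qquad\square$$

The last tool is needed only in Section 4. It realizes a prescribed sequence of subgradient relations, provided that each one lasts much longer than the next.

**Proposition 2.4.** *Let $\zeta^0,\dots,\zeta^J$ and $\omega^0,\dots,\omega^J$ be vectors in a Euclidean space $H$ such that*

(a) *$\langle\zeta^j-\zeta^i,\omega^i\rangle\ge0$ whenever $i<j$;*

(b) *for $1\le j\le J$, either $\zeta^j=\zeta^{j-1}$ or $\langle\zeta^j-\zeta^{j-1},\omega^j\rangle>0$.*

*For an integer $\nu\ge2$, put $p^0=0$ and $p^{j+1}=p^j+\nu^{J-j}\omega^j$. If $\nu$ is large enough, there is a polyhedral convex function $f\ge0$ with domain $\operatorname{conv}\{\zeta^0,\dots,\zeta^J\}$ such that $f(\zeta^0)=0$ and*

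$$[p^j,p^{j+1}]\subseteq\partial f(\zeta^j)\qquad\text{for }0\le j\le J.$$

*Proof.* Let $\ell_j$ be the affine function with gradient $\zeta^j$ determined by $\ell_0(0)=0$ and $\ell_j(p^j)=\ell_{j-1}(p^j)$. Let $p(t)$ traverse the polygon $p^0,\dots,p^{J+1}$, with velocity $\omega^j$ during an interval $I_j$ of length $\nu^{J-j}$.

Fix $i$ and put $\varphi(t)=(\ell_j-\ell_i)(p(t))$ for $t\in I_j$. This function is continuous, vanishes on $I_i$, and has slope $\langle\zeta^j-\zeta^i,\omega^j\rangle$ on $I_j$. By (a), the slope is nonpositive to the left of $I_i$, so $\varphi\ge0$ there.

To the right of $I_i$, the slope is zero until the first $j>i$ with $\zeta^j\ne\zeta^i$, if there is one. On that interval $I_j$ it is positive by (b). The remaining intervals have total length at most $|I_j|/(\nu-1)$, and the slopes do not depend on $\nu$. Hence $\varphi\ge0$ everywhere once $\nu$ is large.

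Thus $\ell=\max_i\ell_i$ agrees with $\ell_j$ on $[p^j,p^{j+1}]$, and $\zeta^j$ is a subgradient of $\ell$ at every point of this segment. Take $f=\ell^*$. It is polyhedral with the stated domain [17, Section 19]. Since $\ell(0)=0$ and $\zeta^0\in\partial\ell(0)$, we have $f\ge0=f(\zeta^0)$. □

## 3. Main results

**Theorem 3.1.** *Let $X$ be any real Hilbert space.*

(i) *We have*

$$\frac1k\sum_{j=1}^k\|u^j-v\|^2\to0,\qquad\frac1k\sum_{j=1}^k\|x^{j+1}-x^j\|^2\to0,\qquad\frac{q^k}k\to v,\qquad\frac{x^k}{\sqrt k}\to0.$$

(ii) *If there is no cycle, then $\|x_n^k\|\to\infty$ for every $n$. Otherwise $(x^k)$ is bounded.*

*Proof.* In the first three steps the base point is $e$, so that $w^k=u^k-v$. Put

$$\alpha_k=\langle v,e-x^k\rangle=\langle Me,y^k\rangle\ge0.$$

Proposition 2.3(iii) becomes

$$F_e(q^k)+\tfrac12\|w^k\|^2+\alpha_k\le F_e(q^{k-1}).\tag{3.1}$$

`Step 1:` $\|y_N^k\|^2+\sum_{j=1}^k(\|w^j\|^2+\alpha_j)=o(k)$.

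Let $0<\epsilon\le1$. Choose $c'\in C$ and $\xi\in X$ with $\|c'-e-(\xi,\dots,\xi)\|\le\epsilon$. By (2.2),

$$\sigma(q^k)-\langle q^k,e\rangle\ge\langle q^k,c'-e\rangle\ge\langle z-e_N-y_N^k,\xi\rangle-\epsilon\|q^k\|.$$

Hence

$$F_e(q^k)\ge\tfrac14\|y_N^k\|^2-\epsilon\|q^k\|-\|\xi\|^2+\langle z-e_N,\xi\rangle.$$

Moreover, $\|q^k\|\le\|q^0\|+k(\|v\|+1)+\frac14\sum_{j\le k}\|w^j\|^2$. Summing (3.1) now gives

$$\tfrac14\|y_N^k\|^2+\sum_{j=1}^k\big(\tfrac14\|w^j\|^2+\alpha_j\big)\le\epsilon k(\|v\|+1)+K_\epsilon,$$

where $K_\epsilon$ does not depend on $k$. Divide by $k$, let $k\to\infty$, and then let $\epsilon\to0$.

`Step 2:` Statement (i) holds.

The first limit is contained in `Step 1`, and it implies the third. The fourth follows from `Step 1` and Proposition 2.3(i). Since $\sum_nv_n=0$, we have

$$x_n^k-x_n^{k+1}=\sum_{j>n}w_j^k+\sum_{j\le n}w_j^{k+1},\tag{3.2}$$

which gives the second limit.

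`Step 3:` If there is a cycle, then $(x^k)$ is bounded.

Take $e$ to be a cycle. Then $F_e(q^k)\ge\frac12\|y_N^k\|^2$, because $e\in C$. By (3.1), both $(y_N^k)$ and $(w^k)$ are bounded. Apply Proposition 2.3(i).

For the next three steps, suppose that $x_N^k$ stays bounded as $k$ ranges over an infinite set $\mathcal K$. For $k\in\mathcal K$ we use the base point

$$c=c^{(k)}=\frac1k\sum_{j=1}^kx^j\in C,$$

and $y^j,w^j$ now refer to it. For $1\le j\le k$, put

$$A=1+\Big(\frac1k\sum_{l=1}^k\|x^l\|^2\Big)^{1/2},\qquad\beta_j=\langle Mc,y^j\rangle,\qquad r^j=q^j+jMc=q^0+\sum_{l=1}^jw^l.$$

Write $\beta_j^-=\max(-\beta_j,0)$. The constants implied by $O(\cdot)$ will not depend on $j$ or $k$. Clearly $\|c\|\le A$ and $\frac1k\sum_j\|y^j\|\le2A$. From $\sum_jy^j=0$ we get

$$\sum_{j=1}^k\beta_j=0,\qquad r^k=q^0+(x_N^0-x_N^k,0,\dots,0)=O(1).\tag{3.3}$$

`Step 4:` $\sum_{j\le k}\|w^j\|^2=O(A)$ and $\sum_{j\le k}\beta_j^-=O(A)$.

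Let $\gamma=\langle q^k,y^k\rangle$. By (2.1), $\gamma\ge0$, and $\langle q^k,y^j\rangle\le\gamma$ for all $j$. We have

$$F_c(q^0)=\tfrac12\|c_N\|^2+O(A),\qquad F_c(q^k)=\tfrac12\|c_N\|^2+\gamma+O(A).\tag{3.4}$$

Sum Proposition 2.3(iii) over the first $k$ sweeps and use (3.3). This gives $\gamma+\frac12\sum_j\|w^j\|^2=O(A)$. Also,

$$k\beta_j=\langle r^k-q^k,y^j\rangle\ge-\|r^k\|\,\|y^j\|-\gamma,$$

and summing over $j$ gives the second estimate.

`Step 5:` $A=O(1)$.

By Proposition 2.3(iii), (3.4) and `Step 4`,

$$F_c(q^j)\ge F_c(q^k)-\sum_{l\le k}\beta_l^-\ge\tfrac12\|c_N-z\|^2-O(A).$$

On the other hand, $q^j=r^j-jMc$ and $\sum_nr_n^j=z-x_N^j$. So Proposition 2.3(i) yields

$$\begin{aligned}F_c(q^j)&=\tfrac12\|y_N^j\|^2+\langle z-x_N^j,y_N^j\rangle+\langle r^j,Uw^j\rangle-j\beta_j\\&=\tfrac12\|c_N-z\|^2-\tfrac12\|x_N^j-z\|^2+\langle r^j,Uw^j\rangle-j\beta_j.\end{aligned}$$

Comparing the two relations, we obtain

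$$\tfrac12\|x_N^j-z\|^2\le O(A)+k\beta_j^-+N\|r^j\|\,\|w^j\|.$$

Put $W=\sum_{j\le k}\|w^j\|$. Then $W^2=O(kA)$ by `Step 4`, and $\|r^j\|\le\|q^0\|+W$. Averaging over $j$ therefore gives $\frac1k\sum_j\|x_N^j\|^2=O(A)$.

Finally, $x^j=(x_N^j,\dots,x_N^j)+Uu^j$, and $\frac1k\sum_j\|u^j\|^2=O(1)$ by (i). Hence $A^2=O(A)$.

`Step 6:` There is a cycle.

By `Step 5`, the sequence $(c^{(k)})_{k\in\mathcal K}$ has a weak cluster point $\bar c\in C$. By (3.3) and (i), $Mc^{(k)}=(r^k-q^k)/k\to-v$. Thus $M\bar c=-v$, and $\bar c$ is a cycle.

`Last Step:` If there is no cycle, then $\|x_n^k\|\to\infty$ for every $n$.

For $n=N$ this is what `Steps 4–6` show. For $n<N$, restart the algorithm after its first $n$ projections. The result is Dykstra's algorithm for the order $C_{n+1},\dots,C_N,C_1,\dots,C_n$. Its initial corrections are admissible by (2.1), and its sweeps end at the points $x_n^k$. Rotating the order does not affect the existence of cycles, so the case $n=N$ applies. □

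For cyclic projections, an averaged statement such as (i) can be upgraded because the displacements are monotone. There is no such monotonicity here. In finite dimensions, the following estimate replaces it.

**Theorem 3.2.** *Suppose that $\dim X=d<\infty$. Then $u^k\to v$, and Dykstra's algorithm is asymptotically regular. Moreover, there is a constant $K$, depending only on $N$ and $d$, such that*

$$\|u^m-v\|^2\le K^2\big(\|u^i-v\|^2+\langle v,e-x^i\rangle\big)\qquad\text{for all }m\ge i\ge1.\tag{3.5}$$

*Proof.* The base point is $e$, and $\alpha_k$ is as in (3.1). Put

$$g^k=Uw^k,\qquad s_k=(\|w^k\|^2+\alpha_k)^{1/2}.$$

For $1\le j<l$, put

$$r_{jl}=-\frac1{l-j}\sum_{t=j+1}^lw^t,\qquad\mu_{jl}=\Big(\frac1{l-j}\sum_{t=j+1}^l\|w^t\|^2\Big)^{1/2}.$$

Then $\|g^k\|\le N\|w^k\|$ and $\|r_{jl}\|\le\mu_{jl}$.

`Step 1:` For $1\le j<l$,

$$\tfrac12\mu_{jl}^2\le\alpha_j+\langle g^j,r_{jl}\rangle,\qquad\alpha_l+\langle g^l,r_{jl}\rangle\le\alpha_j+\langle g^j,r_{jl}\rangle.\tag{3.6}$$

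We have $q^j-q^l=(l-j)(r_{jl}-v)$. Since $g^k-y^k\in\Delta$ and $v\in\Delta^\perp$, we also have $\langle g^k,v\rangle=-\alpha_k$. The subgradient inequalities from Proposition 2.3(ii), at $q^l$ and at $q^j$, therefore read

$$\alpha_l+\langle g^l,r_{jl}\rangle\le\frac{F_e(q^j)-F_e(q^l)}{l-j}\le\alpha_j+\langle g^j,r_{jl}\rangle.$$

By (3.1), the middle term is at least $\frac12\mu_{jl}^2$.

`Step 2:` $\mu_{jl}\le2Ns_j$ for $1\le j<l$.

Indeed, (3.6) gives

$$\tfrac12\mu_{jl}^2\le\alpha_j+N\|w^j\|\mu_{jl}\le\alpha_j+N^2\|w^j\|^2+\tfrac14\mu_{jl}^2.$$

We now fix $i<m$ and write $s=s_i$. If $s=0$, then $w^m=0$ by `Step 2`. So assume that $s>0$, and put $\theta_0=16N^2s$.

`Step 3:` If $\theta\ge\theta_0$, $l\ge i$ and $\|w^l\|\le\theta$, then $\alpha_l\le\frac14\theta^2$.

This is clear for $l=i$. For $l>i$, (3.6) and `Step 2` give

$$\alpha_l\le\alpha_i+N(\|w^i\|+\|w^l\|)\mu_{il}\le3N^2s^2+2N^2s\theta\le\tfrac14\theta^2.$$

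Call an index $j$ with $i<j\le m$ a *floor* if $\|w^j\|\ge\theta_0$ and $\|w^l\|\ge\|w^j\|$ for all $j\le l\le m$. By `Step 3`, every floor satisfies $\alpha_j\le\frac14\|w^j\|^2$.

`Step 4:` If $\theta_0\le\theta\le\|w^m\|$, then there is a floor $j$ with $\theta\le\|w^j\|\le3N\theta$.

Let $l$ be the last index in $[i,m]$ with $\|w^l\|<\theta$. It exists because $\|w^i\|\le s<\theta$, and $l<m$. `Step 3` gives $s_l^2\le\frac54\theta^2$. Hence, by `Step 2`,

$$\|w^{l+1}\|=\mu_{l,l+1}\le3N\theta.$$

Choose $j$ to minimize $\|w^j\|$ over $l<j\le m$.

`Step 5:` For a floor $j$, put $h^j=g^j/\|w^j\|$. If $j$ and $l$ are floors and $\|w^l\|\ge16N\|w^j\|$, then $\|h^j-h^l\|\ge\frac18$.

Since $l$ is a floor and $\|w^j\|<\|w^l\|$, we have $j<l$. Write $r=r_{jl}$ and $\mu=\mu_{jl}$. Since $j$ is a floor, $\mu\ge\|w^j\|$ and $\alpha_j\le\frac14\|w^j\|^2$. The two inequalities in (3.6) now give

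$$\langle g^j,r\rangle\ge\tfrac14\mu\|w^j\|,\qquad\langle g^l,r\rangle\le\big(\tfrac14+N\big)\mu\|w^j\|\le\tfrac18\mu\|w^l\|.$$

Thus $\langle h^j-h^l,r\rangle\ge\mu/8$, while $\|r\|\le\mu$.

`Step 6:` Estimate (3.5) holds.

By comparison of volumes, the ball of radius $N$ in $X^N$ contains at most $p=(16N+1)^{Nd}$ points at mutual distance at least $\frac18$. Put $\theta_t=(48N^2)^t\theta_0$.

Suppose that $\|w^m\|\ge\theta_p$. Then `Step 4` provides floors $j_0,\dots,j_p$ with $\theta_t\le\|w^{j_t}\|\le3N\theta_t$. By `Step 5`, the $p+1$ points $h^{j_t}$ are at mutual distance at least $\frac18$. They all lie in the ball, which is impossible.

Hence (3.5) holds with $K=16N^2(48N^2)^p$. The case $m=i$ is trivial.

`Last Step:` $u^k\to v$ and $x^{k+1}-x^k\to0$.

Average (3.5) over $1\le i\le m$. By `Step 1` in the proof of Theorem 3.1,

$$\|w^m\|^2\le\frac{K^2}m\sum_{i=1}^m(\|w^i\|^2+\alpha_i)\to0.$$

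Asymptotic regularity follows from (3.2). □

*Remark* 3.3. Let $f_1,\dots,f_N$ be proper lower semicontinuous convex functions, put $f(x)=\sum_nf_n(x_n)$, and replace $P_n$ by $\operatorname{prox}_{f_n}$. The algorithm is then cyclic block coordinate descent on $\frac12\|z-\sum_nq_n\|^2+f^*(q)$. If $f^*(q^0)<\infty$, Theorems 3.1(i) and 3.2 remain true with $C_n=\operatorname{cl}\operatorname{dom}f_n$, whether or not this objective is bounded below.

Indeed, with $f^*$ in place of $\sigma$, those proofs use only that $x^k\in C\cap\partial f^*(q^k)$. The one exception is the lower bound in the first step of Theorem 3.1. There one takes $c'\in\operatorname{dom}f$ and loses the constant $f(c')$.

## 4. A counterexample

From now on the algorithm starts at the origin, with zero corrections. We first show that the constant in (3.5) must grow with the dimension, even for three polyhedra with a common point.

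**Proposition 4.1.** *Let $L$ and $k_0$ be positive integers. In $\mathbb R^{L+4}$ there are a line $C_1$ through the origin, a polytope $C_2$ meeting $C_1$, and a polyhedron $C_3\supseteq C_1$ with the following properties. We have $\operatorname{dist}(0,C_2)\le23$, and for some $k\ge k_0$ the vector $x_3^k-x_3^{k-1}$ is orthogonal to $C_1$ and has norm at least $\frac13\sqrt L$.*

*Proof.* We construct a proximal iteration with a large jump in `Steps 1–2`, and then make Dykstra's algorithm imitate it. Let $H=\mathbb R^{L+2}$, with orthonormal basis $\delta_*,\delta_0,\dots,\delta_L$.

`Step 1:` There are vectors $a^0,\dots,a^J$ and $b^0,\dots,b^J$ in $H$, with nonnegative coordinates, such that

$$\|a^j\|\le\|a^0\|=1,\qquad b^0=0,\qquad\|b^J-b^{J-1}\|=\sqrt{L/8},$$

and such that both families $(\zeta^j,\omega^j)=(a^j,-a^j)$ and $(\zeta^j,\omega^j)=(b^j,a^j-b^j)$ satisfy (a) and (b) of Proposition 2.4.

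For an integer $m\ge2$, put $\vartheta=\pi/(2m)$, $\kappa=\cos\vartheta$ and $J=Lm$. Choose $m$ so large that $\kappa^J>\frac12$. For $j=lm+i$ with $0\le l<L$ and $0\le i<m$, set

$$a^j=\kappa^j\big(\delta_*+\cos(i\vartheta)\delta_l+\sin(i\vartheta)\delta_{l+1}\big),\qquad b^j=\tfrac12(\delta_1+\dots+\delta_l).$$

Set also $a^J=\kappa^J(\delta_*+\delta_L)$ and $b^J=\frac12\delta_*$.

For the first family, (a) holds because $\|a^j\|$ decreases. Condition (b) holds because

$$\langle a^{j-1},a^j\rangle-\|a^j\|^2=\kappa^{2j-1}(1-\kappa)>0.$$

For the second family, first let $i<j<J$. Then $b^j-b^i$ has nonnegative coordinates and is orthogonal to $b^i$, which gives (a). For $j=J$, we use $\langle b^i,a^i\rangle\le\frac12\kappa^i$ to get

$$\langle b^J-b^i,a^i-b^i\rangle=\tfrac12\kappa^i-\langle b^i,a^i\rangle+\|b^i\|^2\ge0.$$

Next, $b^j\ne b^{j-1}$ only when $m$ divides $j$. In each such case, including $j=J$,

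$$\langle b^j-b^{j-1},a^j-b^j\rangle=\tfrac12\big(\kappa^j-\tfrac12\big)>0.$$

This is (b). Dividing all the vectors by $\sqrt2$ gives the stated normalization.

`Step 2:` A proximal iteration with a large jump.

Apply Proposition 2.4 to the two families with the same $\nu$, and call the resulting functions $f_2$ and $f_3$. Each is nonnegative, and continuous on its compact domain. With $a=a^0$, we have

$$f_2(a)=f_3(0)=0,\qquad\|h\|\le1\ \text{ on }\operatorname{dom}f_2,\qquad\langle a,h\rangle\ge0\ \text{ on }\operatorname{dom}f_3.\tag{4.1}$$

List $a^0,\dots,a^J$ in order, repeating $a^j$ exactly $\nu^{J-j}$ times, and call the list $\hat a_1,\dots,\hat a_T$. Define $\hat b_1,\dots,\hat b_T$ in the same way. Put

$$\hat p_l=-\sum_{i\le l}\hat a_i,\qquad\hat p_l'=\sum_{i\le l}(\hat a_i-\hat b_i).$$

By Proposition 2.4, $\hat p_l\in\partial f_2(\hat a_l)$ and $\hat p_l'\in\partial f_3(\hat b_l)$. In other words,

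$$\hat a_l=\operatorname{prox}_{f_2}(\hat p_{l-1}),\qquad\hat b_l=\operatorname{prox}_{f_3}(\hat a_l+\hat p'_{l-1})\qquad(1\le l\le T).\tag{4.2}$$

Moreover, $\|\hat b_T-\hat b_{T-1}\|=\sqrt{L/8}$.

`Step 3:` The sets.

Let $\tau\ge2$ be an integer, and let $\rho>1$ solve $1+\rho+\dots+\rho^{\tau-1}=2\tau$. For $0\le k\le\tau$, put

$$\lambda_k=\rho^{\tau-k}-1,\qquad\Lambda=\sqrt{2/(\rho-1)},\qquad s_k=\Lambda(\lambda_0-\lambda_k),\qquad S=s_\tau,\qquad Q=4\tau.$$

Then $\lambda_k$ decreases to $\lambda_\tau=0$, and

$$\sum_{k=1}^\tau\lambda_k=\tau,\qquad\Lambda^2(\lambda_{k-1}-\lambda_k)=2(1+\lambda_k).\tag{4.3}$$

The inequality of the arithmetic and geometric means gives $\rho^{(\tau-1)/2}\le2$, so $\lambda_0\le15$.

In $H\times\mathbb R$, consider the polyhedra

$$B_2=\{(h,t):t\ge3+f_2(h)/Q\},\qquad B_3=\{(h,t):t\le-f_3(h)/Q\}.$$

In $H\times\mathbb R\times\mathbb R=\mathbb R^{L+4}$, put $D=(-a,1,-\Lambda)$ and

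$$C_1=\{(0,0)\}\times\mathbb R,\qquad C_2=(B_2\times\{S\})+\mathbb R_+D,\qquad C_3=B_3\times\mathbb R.$$

These are polyhedra, and $C_1\subseteq C_3$. The set $C_2$ contains the point

$$(a,3,S)+\lambda_0D=((1-\lambda_0)a,\ 3+\lambda_0,\ 0),$$

so $\operatorname{dist}(0,C_2)\le\sqrt{14^2+18^2}<23$.

`Step 4:` For $1\le k\le\tau$,

$$x_1^k=(0,0,s_{k-1}),\qquad x_2^k=(a,3,S)+\lambda_kD=((1-\lambda_k)a,\ 3+\lambda_k,\ s_k),\qquad x_3^k=(0,0,s_k).$$

These points lie in the respective sets, so it suffices to check the normality condition in (2.1). The corresponding corrections are

$$q_1^k=0,\qquad q_2^k=(\theta_ka,-\eta_k,-s_k),\qquad q_3^k=(-\theta_ka,\eta_k,0),$$

where $\theta_k=\sum_{j=1}^k(\lambda_j-1)$ and $\eta_k=\sum_{j=1}^k(3+\lambda_j)>0$. By (4.3), $\theta_\tau=0$ and $\eta_\tau=Q$. Since $\lambda_j$ decreases, it follows that $\theta_k\ge0$. Again by (4.3),

$$\langle q_2^k,D\rangle=-2\sum_{j=1}^k(1+\lambda_j)+\Lambda^2(\lambda_0-\lambda_k)=0.$$

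Hence, for $(h,t)\in B_2$ and $\lambda\ge0$, (4.1) gives

$$\langle q_2^k,(h,t,S)+\lambda D-x_2^k\rangle=\theta_k\langle a,h-a\rangle-\eta_k(t-3)\le0.$$

For $(h,t,s)\in C_3$, it gives

$$\langle q_3^k,(h,t,s)-x_3^k\rangle=-\theta_k\langle a,h\rangle+\eta_kt\le0.$$

Let $\pi$ denote the map that deletes the last coordinate. We have shown in particular that

$$\pi q_2^\tau=(0,-Q),\qquad\pi q_3^\tau=(0,Q).\tag{4.4}$$

`Step 5:` For $k>\tau$, all three iterates have last coordinate $S$, and

$$\pi x_1^k=0,\qquad\pi x_2^k=P_{B_2}(\pi q_2^{k-1}),\qquad\pi x_3^k=P_{B_3}(\pi x_2^k+\pi q_3^{k-1}).$$

Define the points by these formulas and check (2.1). The steps have last coordinate zero. Thus $q_1^k\perp C_1$, the vector $q_3^k$ is normal to $C_3$ at $x_3^k$, and $q_2^k$ is normal to $B_2\times\{S\}$ at $x_2^k$.

It remains to see that $\langle q_2^k,D\rangle\le0$. This quantity vanishes for $k=\tau$. Afterwards, if $\pi x_2^k=(h,t)$, it changes by

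$$\langle u_2^k,D\rangle=\langle h,a\rangle-t\le1-3<0.$$

`Step 6:` As $\tau\to\infty$, we have $\pi x_2^{\tau+l}\to(\hat a_l,3)$ and $\pi x_3^{\tau+l}\to(\hat b_l,0)$ for $1\le l\le T$.

We use induction on $l$. By (4.4) and the induction hypothesis, $\pi q_2^{\tau+l-1}=(p,-Q')$, where $p\to\hat p_{l-1}$ and $Q'/Q\to1$. Once $Q'>0$, the nearest point of $B_2$ is $(h,3+f_2(h)/Q)$, where $h$ minimizes

$$\tfrac12\|h-p\|^2+\frac{Q'+3}Qf_2(h)+\frac{f_2(h)^2}{2Q^2}$$

over $\operatorname{dom}f_2$. On this compact set, these functions converge uniformly to $\frac12\|h-\hat p_{l-1}\|^2+f_2(h)$. By (4.2), the limit has the unique minimizer $\hat a_l$. Hence $\pi x_2^{\tau+l}\to(\hat a_l,3)$.

Consequently, $\pi x_2^{\tau+l}+\pi q_3^{\tau+l-1}=(p',Q'')$, where $p'\to\hat a_l+\hat p'_{l-1}$ and $Q''/Q\to1$. Once $Q''>0$, the nearest point of $B_3$ is $(h,-f_3(h)/Q)$, where $h$ minimizes

$$\tfrac12\|h-p'\|^2+\frac{Q''}Qf_3(h)+\frac{f_3(h)^2}{2Q^2}.$$

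The same argument shows that this point tends to $(\hat b_l,0)$.

`Last Step:` Making the sets intersect.

Since $\sqrt{L/8}>\frac13\sqrt L$, we can fix $\tau\ge k_0$ so large that $k=\tau+T$ has the required property. Only the condition $C_1\cap C_2\ne\emptyset$ is missing.

For every $j\ge1$, the last coordinate of $q_2^j$ is negative. So, for $s^*$ large enough,

$$\langle q_2^j,(0,0,s^*)-x_2^j\rangle\le0\qquad(1\le j\le k).$$

Replace $C_2$ by the convex hull of $(0,0,s^*),x_2^1,\dots,x_2^k$. By (2.1), the first $k$ sweeps do not change. The new polytope meets $C_1$. It contains $x_2^1$, which is the projection of the origin onto the old set, so its distance from the origin is at most $23$. □

**Theorem 4.2.** *Suppose that $\dim X=\infty$ and $N\ge3$. There are nonempty closed convex sets $C_1,\dots,C_N$ with gap vector $v=0$ for which Dykstra's algorithm, started at the origin, satisfies*

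$$\sup_k\|x_N^{k+1}-x_N^k\|=\infty\qquad\text{and}\qquad\sup_k\operatorname{dist}(x_N^k,C_1)=\infty.$$

*Moreover, $C_1$ can be taken to be a closed linear subspace contained in $C_3$.*

*Proof.* Adding copies of $X$ to the end of the list does not affect the iterates, so we may take $N=3$. The iterates stay in any closed subspace that contains the sets. We may therefore take $X$ to be the Hilbert direct sum of the spaces $\mathbb R^{16^i+4}$, $i\ge1$.

Let $C_n^{(i)}$ be the sets of Proposition 4.1 for $L=16^i$, and put

$$C_n=\{(\xi_i)_{i\ge1}\in X:\xi_i\in2^{-i}C_n^{(i)}\text{ for all }i\}.$$

These sets are closed and convex. They are nonempty because $\operatorname{dist}(0,C_n^{(i)})\le23$. Clearly $C_1$ is a subspace contained in $C_3$.

The projections act blockwise, and hence so does the algorithm. At some sweep, the $i$th block of $x_3^k-x_3^{k-1}$ is orthogonal to $C_1^{(i)}$ and has norm at least $2^{-i}4^i/3=2^i/3$. One of the points $x_3^k,x_3^{k-1}$ is then at distance at least $2^i/6$ from $C_1$. Thus both suprema are infinite.

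Finally, form a point of $X$ by choosing a common point of the three sets in each of the first $i$ blocks, and zero in all later blocks. Its distance from each $C_n$ is at most $23\cdot2^{-i}$. Hence $v=0$. □

**Corollary 4.3.** *Fix $X$ and $N\ge2$. Dykstra's algorithm is asymptotically regular for all nonempty closed convex sets $C_1,\dots,C_N$ and all starting points if and only if $N=2$ or $\dim X<\infty$.*

*Proof.* Combine Fact 2.2 with Theorems 3.2 and 4.2. □

*Remark* 4.4. In Theorem 4.2 the constraint $C_3$ is redundant, since it contains $C_1$. For $N=3$, deleting it restores asymptotic regularity by Fact 2.2. The composition $P_3P_2P_1$ of the same projections is asymptotically regular by [3].

*Remark* 4.5. The rate of [15] for cyclic projections depends only on $N$ and on a bound for the distances from the starting point to the sets. Since $k_0$ is arbitrary in Proposition 4.1, Dykstra's algorithm has no such rate, even for three intersecting polyhedra in $\mathbb R^5$. The same proposition shows that, for $N=3$, the best constant in (3.5) grows at least like a multiple of $\sqrt d$. We do not know its true order.
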